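\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\WP}[2]{\mathbf{wp}\,#1\,\{#2\}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\eqv}{\dashv\vdash}
\newcommand{\imp}{\Rightarrow}
\newcommand{\LHC}{\mathrm{LHC}}
\newcommand{\idx}{\mathrm{idx}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\Run}{\mathrm{Run}}
\newcommand{\Impl}{\mathrm{Impl}}
\newcommand{\Ok}{\mathrm{Ok}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Prog}{\mathrm{Prog}}
\newcommand{\True}{\mathrm{True}}
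\newcommand{\False}{\mathrm{False}}
\newcommand{\PVar}{\mathit{PVar}}
\newcommand{\Store}{\mathit{Store}}
\newcommand{\px}{\mathtt{x}}
\newcommand{\pr}{\mathtt{r}}
\newcommand{\Skip}{\mathtt{skip}}
\newcommand{\If}[3]{\mathtt{if}\ #1\ \mathtt{then}\ #2\ \mathtt{else}\ #3}
\newcommand{\While}[2]{\mathtt{while}\ #1\ \mathtt{do}\ #2}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon_0}

\title{The Exact Strength of Hyper-triple Composition:\\ Completeness Below $\eps$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Logic for Hyper-triple Composition (LHC) is designed to derive relational properties of client code from relational specifications of a library. Its relative completeness theorem, however, covers only single hyper-triples about programs whose code is known. We determine exactly what LHC derives about an unknown library from finitely many assumptions. Assumptions and goals may nest weakest preconditions freely, and so may alternate quantifiers over executions arbitrarily. We work with commands without return values, finite derivations, classical assertion logic, and an oracle for semantic facts that do not depend on the library.

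To each entailment we assign the ordinal rank of a game in which a prover interrogates the library. The entailment is derivable if and only if its rank is below $\eps$. For $\forall\exists$ judgments the result is sharp level by level: loop invariants of alternation level $n$ reach exactly the ranks below the $n$-th term of $\omega^\omega,\omega^{\omega^\omega},\dots$. It follows that no bound on the nesting in invariants suffices, that one termination assumption can make LHC incomplete, and that loop unfolding is the only refinement needed. Over countable data, one further rule gives completeness for all judgments.
\end{abstract}

\section{Introduction}

Determinism, commutativity and idempotence constrain several executions of a program at once. They are hypersafety properties~\cite{CS08}, and relational program logics~\cite{Ben04,SD16} express them as \emph{hyper-triples}
\[
P\vdash\WP{[1:t_1,\dots,n:t_n]}{Q}.
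\]
Such a judgment says that if $n$ stores satisfy $P$, and each $t_i$ runs to termination on the $i$-th of them, then the results satisfy $Q$. D'Osualdo, Farzan and Dreyer~\cite{DFD22} introduced LHC so that hyper-triples could serve as assumptions as well as goals. Their examples verify clients of a library that is known only through such assumptions. The proofs nest weakest preconditions (WPs) inside loop invariants, and they add auxiliary library calls, which termination assumptions later allow them to remove.

The completeness theorem for LHC~\cite[App.~C.2]{DFD22} states that every valid hyper-triple is derivable, given an oracle for Hoare logic. Its proof obtains the full input-output relation of each component from the oracle. Its authors point out that this defeats the purpose of a relational logic. For an unknown library the proof is not even available. Later completeness theorems allow arbitrary alternation of quantifiers over executions~\cite{DM24,DMM26}, but they too concern programs whose code is given. The following example shows that an unknown library changes the picture.

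\begin{example}\label{ex:main}
Let $\prec$ be a well-order on the integers with least element $0$. A library command $a$ moves $\px$ downwards and reports a label in $\pr$. We assume:
\begin{align}
&\vdash\proj[1:a] \tag{\textsc{Total}}\\
\px(1)=v\land v\ne0&\vdash\WP{[1:a]}{\px(1)\prec v} \tag{\textsc{Down}}\\
\px(1)=0&\vdash\WP{[1:a]}{\pr(1)=0} \tag{\textsc{Root}}\\
\px(2)=v&\vdash\WP{[1:a,2:a]}{\px(1)=v\imp\pr(1)=\pr(2)} \tag{\textsc{Link}}
\end{align}
The first assumption says that $a$ can terminate from every store. The last says that a call which starts where another one stopped reports the same label. Every such library satisfies
\begin{equation}
\vdash\WP{[1:a]}{\pr(1)=0}. \tag{\textsc{Goal}}
\end{equation}
None of these judgments contains a loop or a nested WP, and the oracle knows every fact about $\prec$. Even so, derivability depends on the order type. For type $\omega^\omega$ there is a derivation, but it needs a loop invariant with more alternation than any in the case studies of~\cite{DFD22}. For type $\eps$ there is no derivation.
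\end{example}

So which consequences of a library specification can LHC derive? We give an exact answer, in the setting described in the abstract and fixed in Section~\ref{sec:prelim}. To a finite set $\Delta$ of judgments and a judgment $J$ we assign $\rank(\Delta,J)$, an ordinal or $\infty$, whose definition mentions no proof rules. Put
\[
\tau_0=\omega,\qquad\tau_{n+1}=\omega^{\tau_n},\qquad\eps=\sup_n\tau_n .
\]
Theorem~\ref{thm:main} states that
\[
J\text{ is derivable from }\Delta\quad\Longleftrightarrow\quad\rank(\Delta,J)<\eps .
\]
For $\forall\exists$ judgments, which include hyper-triples, termination assumptions and refinements, it also states that invariants of level $n\ge1$ suffice exactly when the rank is below $\tau_n$. In our setting, the theorem of~\cite{DFD22} is the case where $\Delta$ is empty and $J$ is a valid hyper-triple without library calls. This case has rank $0$.

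The ordinals are those of Peano arithmetic and its fragments~\cite{Gen43,Min73}, and our proofs adapt methods from ordinal analysis, credited in Section~\ref{sec:related}. We proceed as follows.
\begin{itemize}
\item Section~\ref{sec:overview} explains the argument on Example~\ref{ex:main}.
\item Sections~\ref{sec:prelim} and~\ref{sec:main} fix the calculus, define the rank and state the theorem.
\item Section~\ref{sec:discussion} draws consequences for modularity, nesting and refinement.
\item Sections~\ref{sec:related} and~\ref{sec:conclusion} cover earlier work and open questions.
\end{itemize}
The appendices contain the proofs.

\section{Overview}\label{sec:overview}

\subsection{Interrogating a Library}

Suppose an opponent claims to own a library that meets the assumptions of Example~\ref{ex:main} and violates \textsc{Goal}. It must exhibit a call that ends with $\pr\ne0$, say with $\px=v$. The prover invokes \textsc{Total} and demands a call starting from $\px=v$. Unless the answer violates one of the three hyper-triples, it ends with $\pr\ne0$ and a smaller value of $\px$. The prover repeats the question, and eventually wins. The opponent chooses how far to descend, so the prover's progress is measured by an ordinal. This ordinal is the rank.

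\subsection{From Ranks to Derivations}

Nested WPs can assert that a finite table of calls belongs to the library. They can therefore assert that the library contains a table of rank at most $\beta$. Under the assumptions, this assertion implies the same assertion for a smaller ordinal, so transfinite induction refutes it.

LHC has no rule for transfinite induction. It does obtain ordinary induction, by running a counting loop in an auxiliary component and then discarding that component. Gentzen's construction turns ordinary induction into induction up to any ordinal below $\eps$. Each exponential costs one more alternation in the invariant of the counting loop.

\subsection{From Derivations to Ranks}

For the converse we let the prover ask, in a single round, whether an invariant holds at each iteration of a given run. If the opponent can survive arbitrarily many such rounds, a compactness argument produces a model in which the derivation is sound and its conclusion is false. So a derivation yields a finite rank in this enlarged game. We then remove the extra questions, one level of alternation at a time. The prover guesses negative answers and backtracks when a guess is refuted, which costs one exponential per level. The two bounds meet.

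\section{Preliminaries}\label{sec:prelim}

\subsection{Programs and Libraries}

Let $\PVar$ be a nonempty, finite or countable set of program variables, and let $\Store=\PVar\to\mathbb Z$. Fix a finite set of \emph{library symbols} $a$. Terms are given by
\[
c::=\Skip\mid\px:=e\mid\px:=*\qquad\quad
t::=c\mid a\mid t;t\mid\If{g}{t}{t}\mid\While{g}{t}.
\]
Expressions $e$ and guards $g$ are deterministic and free of side effects. They may contain integer expressions over logical variables as constants. We omit the return values of~\cite{DFD22}; a result can be left in a variable. We write $R_c$ for the usual input-output relation of an atomic command $c$, and $g(s)$ for the truth of $g$ in the store $s$. A \emph{hyper-term} $\bt$ is a finite map from indices $i\in\mathbb N$ to terms. Its domain is $\supp(\bt)$, and $\bt\cdot\bt'$ denotes disjoint union.

\begin{definition}[Library]
A \emph{call} is a triple $(a,s,s')$ with $s,s'\in\Store$. A \emph{library} is any set of calls, and a \emph{table} is a finite library. Under a library $L$, the term $a$ can take $s$ to $s'$ exactly when $(a,s,s')\in L$. Other terms have the standard big-step semantics. We write $\Run_t(h,s,s')$ if $t$ can take $s$ to $s'$ under the table $h$, leaving the logical variables of $t$ implicit.
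\end{definition}

The relation $\Run_t$ is monotone in $h$. Moreover, $t$ can take $s$ to $s'$ under $L$ if and only if $\Run_t(h,s,s')$ for some table $h\subseteq L$.

\subsection{Hyper-assertions}

Following~\cite{DFD22}, we place no limit on the predicates available in assertions. Any nonempty set may be a sort, and any function or relation on sorts may be a symbol. The meaning of a symbol does not depend on the library. A special variable $\sigma_i$ denotes the store at index $i$, and $\px(i)$ means $\sigma_i(\px)$.

A \emph{base assertion} $B$ is a first-order formula in this language. General assertions are built from base assertions with connectives, quantifiers over logical variables, the projection $\Pi_i$ (the existential quantifier on $\sigma_i$), and $\WP{\bt}{Q}$. The last holds if $Q$ holds after all terminating runs of the components, each on its own store. For empty $\bt$ it is just $Q$. We abbreviate
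\[
\dia{\bt}Q\triangleq\neg\WP{\bt}{\neg Q},\qquad\proj\,\bt\triangleq\dia{\bt}\True .
\]
The set $\idx(P)$ consists of the $i$ with $\sigma_i$ free in $P$, where a WP on $\bt$ counts as mentioning $\sigma_i$ for each $i\in\supp(\bt)$. An assertion or expression is \emph{rigid} if it has no free $\sigma_i$. For a rigid $s$, and a map $\pi$ on indices, put
\begin{align*}
P[i\leftarrow s]&\triangleq\Pi_i.(\sigma_i=s\land P),\\
P[\pi]&\triangleq\exists s_1\dots s_l.\ \textstyle\bigwedge_j s_j=\sigma_{\pi(i_j)}\land P[i_1\leftarrow s_1]\cdots[i_l\leftarrow s_l],
\end{align*}
where $\idx(P)=\{i_1,\dots,i_l\}$. A \emph{valuation} $\eta$ gives values to the logical variables and the $\sigma_i$. A library satisfies a \emph{judgment} $P\vdash Q$ if $P\imp Q$ holds under it at every valuation. We write $\Delta\models J$ if every library that satisfies all of $\Delta$ satisfies $J$.

\begin{definition}[Normal form]
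Normal forms are generated by
\[
\varphi::=B\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\exists y.\varphi\mid\Pi_i.\varphi\mid\forall y\in X.\varphi\mid\dia{i:t}\varphi\mid\neg\varphi,
\]
where $X$ is a rigid expression, not containing $y$, that denotes a finite set. Subformulas are taken with respect to this grammar. For $n\ge1$, a normal form is $\Sigma_n$ if uses of the last clause are nested at most $n-1$ deep. A judgment is $\Sigma_n$ if both its sides are. We call $\Sigma_1$ judgments \emph{$\forall\exists$ judgments}.
\end{definition}

Every assertion is equivalent to a normal form, by classical logic and the rules \textsc{wp-cons} and \textsc{wp-nest} below. By a \emph{hyper-triple} we mean a judgment $B\vdash\WP{\bt}{B'}$ with base $B,B'$. We identify it with the $\forall\exists$ judgment $B\land\dia{\bt}\neg B'\vdash\False$. Termination assumptions $B\vdash\proj\,\bt$ and refinements $\dia{1:t}(\sigma_1=s)\vdash\dia{1:t'}(\sigma_1=s)$ are $\forall\exists$ as well.

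\subsection{Derivations}\label{sec:derivations}

In~\cite{DFD22} the rules are presented as semantic lemmas, and only a selection of the assertion laws is listed. To prove that something is underivable we need a precise calculus. A \emph{derivation from $\Delta$} is a finite tree built from the members of $\Delta$ and the following.
\begin{enumerate}
\item \emph{Assertion laws.} These are classical first-order logic with equality, in which logical variables are instantiated by rigid expressions; the projection and reindexing laws of~\cite{DFD22}; and Leibniz's law for stores, \textsc{store-eq} in Figure~\ref{fig:core}. A premise that is universally quantified at the meta-level is read as one premise with an eigenvariable.
\item \emph{WP rules.} These are the structural, lockstep, hyper-structure, reindexing and projectability rules of~\cite{DFD22}, specialized to our terms. Atomic commands have the textbook rule \textsc{wp-atom}. The refinement assertion used by \textsc{wp-refine} is $\forall s.\,\dia{i:t}(\sigma_i=s)\imp\dia{i:t'}(\sigma_i=s)$.
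\item \emph{The oracle.} It supplies the valid base assertions; the valid judgments $B\vdash\WP{[i:t]}{B'}$ and $B\vdash\proj[i:t]$ for $t$ without library symbols; and the refinement assertions that are valid under every library.
\end{enumerate}
Side conditions on program variables are computed syntactically. A base assertion reads a set of indexed variables whose values determine it, and a WP reads what its terms and its postcondition read. A term containing a library symbol counts as reading and modifying every variable. A promise that $a$ preserves $\px$ can be placed in $\Delta$ as a hyper-triple.

\begin{figure}[t]
\small
\[
\begin{array}{ll}
\textsc{proj}&\text{from }P\vdash Q\text{ infer }\Pi_i.P\vdash\Pi_i.Q\\
\textsc{proj-intro}&P\vdash\Pi_i.P\\
\textsc{proj-irrel}&\Pi_i.P\vdash P\quad\text{if }i\notin\idx(P)\\
\textsc{store-eq}&\sigma_i=s\land P[i\leftarrow s]\vdash P\\
\textsc{idx}&\text{from }P\vdash Q\text{ infer }P[\pi]\vdash Q[\pi]\\
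\textsc{idx-conj}&(P\land Q)[\pi]\eqv P[\pi]\land Q[\pi]\\[4pt]
\textsc{wp-cons}&\text{from }Q\vdash Q'\text{ infer }\WP{\bt}{Q}\vdash\WP{\bt}{Q'}\\
\textsc{wp-all}&\forall y.\WP{\bt}{Q}\eqv\WP{\bt}{\forall y.Q}\quad\text{if $y$ is not in }\bt\\
\textsc{wp-impl-r}&(P\imp\WP{\bt}{Q})\eqv\WP{\bt}{P\imp Q}\quad\text{if }\idx(P)\cap\supp(\bt)=\emptyset\\
\textsc{wp-idx}&(\WP{\bt}{Q})[\pi]\vdash\WP{(\bt\circ\pi^{-1})}{Q[\pi]}\quad\text{if $\pi$ is bijective}\\
\textsc{wp-nest}&\WP{\bt}{\WP{\bt'}{Q}}\eqv\WP{(\bt\cdot\bt')}{Q}\\[4pt]
\textsc{wp-atom}&\WP{[i:c]}{Q}\eqv\forall s.\,R_c(\sigma_i,s)\imp Q[i\leftarrow s]\\
\textsc{wp-seq}&\WP{[i:t;t']}{Q}\eqv\WP{[i:t]}{\WP{[i:t']}{Q}}\\
\textsc{wp-if}&\WP{[i:\If{g}{t}{t'}]}{Q}\\
&\qquad\eqv(g(\sigma_i)\land\WP{[i:t]}{Q})\lor(\neg g(\sigma_i)\land\WP{[i:t']}{Q})\\
\textsc{wp-unfold}&\WP{[i:w]}{Q}\eqv\WP{[i:\If{g}{(t;w)}{\Skip}]}{Q}\quad\text{for }w=\While{g}{t}
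\end{array}
\]
\[
\textsc{wp-while}\quad
\frac{P\vdash\bigl(\bigwedge_{i\in I}\neg g_i(\sigma_i)\land Q\bigr)\lor\bigl(\bigwedge_{i\in I}g_i(\sigma_i)\land\WP{[i:t_i\mid i\in I]}{P}\bigr)}
{P\vdash\WP{[i:\While{g_i}{t_i}\mid i\in I]}{Q}}\quad(I\ne\emptyset)
\]
\caption{The core rules.}\label{fig:core}
\end{figure}

The \emph{core} of the calculus consists of first-order logic, the rules of Figure~\ref{fig:core}, the valid base assertions, and the single termination fact $\vdash\proj[0:\While{\px<N}{\px:=\px+1}]$. Our derivations will use only the core. Our underivability results apply to the whole calculus.

\begin{definition}[Level]
For $n\ge1$, the calculus $\LHC_n$ restricts \textsc{wp-while} to invariants of \emph{level $n$}. These are the Boolean combinations of $\Sigma_n$ assertions and of assertions that mention no index in $I$. No other rule is restricted.
\end{definition}

An invariant can always be replaced by a derivably equivalent one. Hence whatever is derivable is derivable in some $\LHC_n$. Up to equivalence, level~1 contains everything built from base assertions by $\land$, $\lor$, $\forall$ and $\mathbf{wp}$. The invariants in the case studies of~\cite{DFD22} can be put in this form, since their existential quantifiers only name current values of variables.

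\section{The Completeness Theorem}\label{sec:main}

\subsection{Certificates}

A true $\Sigma_1$ assertion is witnessed by finitely many calls. A negation need not have such a witness, so we let the opponent claim it and be held to the claim. A \emph{denial} is a pair $(\varphi,\eta)$ of a normal form and a valuation of its free variables. It claims that $\varphi$ fails at $\eta$. An \emph{atom} is a call or a denial. For families of finite sets, put $K\otimes K'=\{k\cup k'\mid k\in K,\ k'\in K'\}$. The empty product is $\{\emptyset\}$.

\begin{definition}[Certificates]
The family $C_\varphi(\eta)$ of finite sets of atoms is defined as follows. For a base assertion, $C_B(\eta)$ is $\{\emptyset\}$ if $B$ holds at $\eta$, and $\emptyset$ otherwise. Further,
\begin{align*}
C_{\varphi\land\psi}(\eta)&=C_\varphi(\eta)\otimes C_\psi(\eta), &
C_{\varphi\lor\psi}(\eta)&=C_\varphi(\eta)\cup C_\psi(\eta),\\
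C_{\exists y.\varphi}(\eta)&=\textstyle\bigcup_vC_\varphi(\eta[y:v]), &
C_{\Pi_i.\varphi}(\eta)&=\textstyle\bigcup_sC_\varphi(\eta[\sigma_i:s]),\\
C_{\forall y\in X.\varphi}(\eta)&=\textstyle\bigotimes_{v\in X(\eta)}C_\varphi(\eta[y:v]), &
C_{\neg\varphi}(\eta)&=\{\{(\varphi,\eta)\}\},
\end{align*}
\[
C_{\dia{i:t}\varphi}(\eta)=\{h\cup k\mid\text{for some }s,\ \Run_t(h,\eta(\sigma_i),s)\text{ and }k\in C_\varphi(\eta[\sigma_i:s])\}.
\]
\end{definition}

Certificates do not depend on a library. Those of $\Sigma_1$ assertions are tables.

\subsection{The Game and Its Rank}

A \emph{position} is a finite set of atoms. A \emph{constraint} $h\rhd K$ consists of a position $h$, its \emph{premise}, and a family $K$ of positions, its \emph{answers}. A game is given by a set $\cC$ of constraints and a family $T$ of positions, the \emph{target}. At a position $p$, the prover picks a constraint $h\rhd K$ with $h\subseteq p$. The opponent picks $k\in K$, and play moves to $p\cup k$. The prover wins when the opponent has no answer, or when the position includes a member of $T$.

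\begin{definition}[Rank of a position]
For an ordinal $\alpha$, let $p\in W_\alpha$ if $p$ includes a member of $T$, or if there is a constraint $h\rhd K$ in $\cC$ with $h\subseteq p$ such that $p\cup k\in\bigcup_{\beta<\alpha}W_\beta$ for all $k\in K$. Let $\rk_T(p)$ be the least $\alpha$ with $p\in W_\alpha$, or $\infty$ if there is none.
\end{definition}

The sets $W_\alpha$ increase with $\alpha$. By induction, enlarging a position never increases its rank.

For a set $\Delta$ of judgments in normal form and a set $\cD$ of normal forms, $\cC(\Delta,\cD)$ consists of the following constraints, for all valuations $\eta$:
\[
\begin{array}{lll}
\text{(assume)}&h\rhd C_\psi(\eta)&\text{for }(\varphi\vdash\psi)\in\Delta\text{ and }h\in C_\varphi(\eta),\\
\text{(decide)}&\emptyset\rhd C_\chi(\eta)\cup\{\{(\chi,\eta)\}\}&\text{for }\chi\in\cD,\\
\text{(refute)}&k\cup\{(\chi,\eta)\}\rhd\emptyset&\text{for }\chi\in\cD\text{ and }k\in C_\chi(\eta).
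\end{array}
\]

\begin{definition}[Rank of an entailment]
Let $\Delta$ be finite and let $J=(\varphi\vdash\psi)$, all in normal form. Let $\cD_0$ be the set of $\chi$ such that $\neg\chi$ is a subformula of $\Delta$ or $J$. With ranks taken in $\cC(\Delta,\cD_0)$, define
\[
\rank(\Delta,J)=\sup\{\rk_{C_\psi(\eta)}(h)\mid\eta\text{ a valuation},\ h\in C_\varphi(\eta)\}.
\]
We call each such $h$, with its target $C_\psi(\eta)$, a \emph{start}.
\end{definition}

For $\forall\exists$ judgments $\cD_0$ is empty, and this is the game on tables of Section~\ref{sec:overview}. The next proposition, proved in Appendix~\ref{app:game}, relates the game to validity.

\begin{proposition}\label{prop:valid}
If $\rank(\Delta,J)<\infty$ then $\Delta\models J$. The converse holds if $\cC(\Delta,\cD_0)$ is countable, in particular if $\PVar$ is finite and all sorts in $\Delta$ and $J$ are countable.
\end{proposition}

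\subsection{Exact Completeness}

\begin{theorem}[Exact completeness]\label{thm:main}
Let $\Delta$ be a finite set of judgments and $J$ a judgment, all in normal form, and let derivations be as in Section~\ref{sec:derivations}.
\begin{enumerate}
\item $J$ is derivable from $\Delta$ if and only if $\rank(\Delta,J)<\eps$.
\item If all the judgments are $\forall\exists$ and $n\ge1$, then $J$ is derivable from $\Delta$ in $\LHC_n$ if and only if $\rank(\Delta,J)<\tau_n$.
\end{enumerate}
Both statements also hold for the core.
\end{theorem}

The theorem follows at once from two propositions, proved in Appendices~\ref{app:lower} and~\ref{app:upper}. In both, $\Delta$ and $J$ are as in the theorem and $m,n\ge1$.

\begin{proposition}\label{prop:lower}
If $J$ and the members of $\Delta$ are $\Sigma_m$ and $\rank(\Delta,J)<\tau_n$, then $J$ is derivable from $\Delta$ in the core of $\LHC_{m+n-1}$.
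\end{proposition}

\begin{proposition}\label{prop:upper}
If $J$ is derivable from $\Delta$ in $\LHC_n$, then $\rank(\Delta,J)<\tau_n$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} turns questions about derivations into estimates of ranks. The three corollaries below are proved in Appendix~\ref{app:cases}.

\subsection{Modularity}

Call a hyper-triple \emph{generic} if there is a finite set of integers such that the set of tables violating the hyper-triple is invariant under all permutations of $\mathbb Z$ that fix those integers. This holds if its terms and assertions handle data only by copying, equality tests, constants and library calls. Determinism, commutativity, associativity, idempotence, unit laws and preservation of a variable are all generic.

\begin{corollary}\label{cor:complete}
Let $\Delta$ be finite and $\Delta\models J$. Then $J$ is derivable from $\Delta$ in $\LHC_1$ in each of these cases:
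\begin{enumerate}
\item $\Delta$ is empty and $J$ is any judgment without library symbols;
\item $\Delta$ consists of hyper-triples and $J$ is $\forall\exists$;
\item $\PVar$ is finite, $\Delta$ consists of generic hyper-triples and assumptions $\vdash\proj[1:a]$, and $J$ is any hyper-triple.
\end{enumerate}
\end{corollary}

Case (1) is the counterpart for LHC of known results on closed programs~\cite{Har79,DMM26}. In case (3) the goal may contain arbitrary loops and arithmetic. For algebraic specifications of terminating operations, level~1 is therefore always enough.

\subsection{Nesting Cannot Be Bounded}

D'Osualdo et al.\ argue by example that invariants need nested WPs. In fact every further level adds power, even when the judgments concerned have no nesting.

\begin{corollary}\label{cor:strict}
Let $\PVar$ contain $\px$ and $\pr$. If $\prec$ has order type $\alpha=\omega\cdot\alpha$, then the entailment of Example~\ref{ex:main} has rank $\alpha$. For $\alpha=\tau_n$ with $n\ge1$, it is derivable in $\LHC_{n+1}$ and not in $\LHC_n$. For $\alpha=\eps$, it is valid and not derivable.
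\end{corollary}

Cantor normal forms give decidable orders of these types. Thus Corollary~\ref{cor:complete}(2) fails once a single termination assumption is added, even for hyper-triples of arity at most two with decidable assertions.

\subsection{Refinement}

Section~5.2 of~\cite{DFD22} asks what remains provable when \textsc{wp-refine} is cut down to one unfolding of a loop. For our calculus the answer is that everything does. A derivable entailment has rank below $\eps$, so it is derivable in the core, where \textsc{wp-unfold} is the only refinement. For $\forall\exists$ judgments the level does not increase.

\subsection{Going Past $\eps$}

Consider the following sound rule, in which the sort of $\beta$ and $\beta'$ is any nonzero ordinal:
\[
\textsc{descent}\qquad\frac{P(\beta)\vdash\exists\beta'<\beta.\,P(\beta')}{P(\beta)\vdash\False}
\]

\begin{corollary}\label{cor:descent}
Let $\PVar$ and $\Delta$ be finite, and let all sorts in $\Delta$ and $J$ be countable. Then $\Delta\models J$ if and only if $J$ is derivable from $\Delta$ in the core extended with \textsc{descent}. The alternation in $\Delta$ and $J$ is unrestricted.
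\end{corollary}

The oracle already supplies this principle for base assertions. What LHC lacks is the ability to apply it to assertions about the library.

\section{Related Work}\label{sec:related}

\paragraph{Relative completeness.}
The use of an oracle goes back to Cook~\cite{Coo78}. Relative completeness is known for Cartesian Hoare Logic~\cite{SD16}, for LHC~\cite{DFD22}, for Hyper Hoare Logic~\cite{DM24}, and for its relational extension, which allows any alternation over several programs~\cite{DMM26}. These theorems derive a valid judgment about given code. Ours also allows an unknown library and assumptions of any alternation, and it comes with a matching underivability bound.

\paragraph{Other criteria for relational logics.}
Alignment completeness~\cite{NN21,NBN23} compares a logic with proofs based on product automata. Nagasamudram, Banerjee and Naumann~\cite{NBN23} also propose entailment completeness as a criterion, and relational hypotheses about procedures appear in~\cite{BNN16}. Theorem~\ref{thm:main} measures how far LHC goes towards completeness for entailments. It does not bound the complexity of base assertions, which is the concern of alignment completeness.

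\paragraph{Dynamic logic.}
With nested WPs, LHC is close to first-order dynamic logic. Our reduction of modalities to first-order assertions follows the pattern of Harel's arithmetical completeness proof~\cite{Har79}. Nonstandard runs were used by Andr\'eka, N\'emeti and Sain~\cite{ANS82}, and H\'ajek~\cite{Haj83} related dynamic logic to formal arithmetic. Leivant~\cite{Lei26} characterizes Hoare logic by second-order logic with first-order comprehension.

\paragraph{Ordinal analysis.}
Gentzen~\cite{Gen43} identified $\eps$ as the limit of provable transfinite induction in arithmetic, and Mints~\cite{Min73} treated the fragments. Lemma~\ref{lem:ti} is Gentzen's construction. That true arithmetical axioms do not raise this limit is an observation usually credited to Kreisel. The backtracking in Lemma~\ref{lem:reduce} descends from Ackermann's substitution method; see Avigad's update procedures~\cite{Avi02}, Coquand's games~\cite{Coq95}, and especially Towsner's exponential bound for finite injury~\cite{Tow08}. Ken~\cite{Ken24} analyzes the fragments of arithmetic by games with backtracking, and Avigad and Sommer~\cite{AS97} obtain ordinal bounds from nonstandard models. These methods are not ours. Our contribution is the characterization of derivability in LHC, with its hierarchy of invariants. We prove the versions of the classical arguments that we need.

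\section{Conclusion and Future Work}\label{sec:conclusion}

We have shown that finite LHC derivations establish exactly the entailments of rank below $\eps$. For $\forall\exists$ judgments, each level of alternation in invariants is worth exactly one exponential.

Our derivations use the sets $W_\alpha$ as base predicates, as the semantic assertions of~\cite{DFD22} permit. The underivability results persist for any smaller assertion language, but the positive results would need an expressiveness hypothesis. It would be useful to know the exact strength of LHC over a decidable assertion language. Recursion and concurrency are also left open.

\begin{thebibliography}{99}\small
\bibitem{ANS82} H. Andr\'eka, I. N\'emeti, I. Sain. A complete logic for reasoning about programs via nonstandard model theory I, II. \emph{Theoret. Comput. Sci.} 17, 1982.
\bibitem{Avi02} J. Avigad. Update procedures and the 1-consistency of arithmetic. \emph{Math. Log. Q.} 48, 2002.
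\bibitem{AS97} J. Avigad, R. Sommer. A model-theoretic approach to ordinal analysis. \emph{Bull. Symb. Log.} 3, 1997.
\bibitem{BNN16} A. Banerjee, D. A. Naumann, M. Nikouei. Relational logic with framing and hypotheses. \emph{FSTTCS}, 2016.
\bibitem{Ben04} N. Benton. Simple relational correctness proofs for static analyses and program transformations. \emph{POPL}, 2004.
\bibitem{CS08} M. R. Clarkson, F. B. Schneider. Hyperproperties. \emph{CSF}, 2008.
\bibitem{Coo78} S. A. Cook. Soundness and completeness of an axiom system for program verification. \emph{SIAM J. Comput.} 7, 1978.
\bibitem{Coq95} T. Coquand. A semantics of evidence for classical arithmetic. \emph{J. Symb. Log.} 60, 1995.
\bibitem{DMM26} T. Dardinier, M. Martin\v{c}ek, P. M\"uller. Hyper Hoare Logic, relationally. arXiv:2612.08364, 2026.
\bibitem{DM24} T. Dardinier, P. M\"uller. Hyper Hoare Logic: (dis-)proving program hyperproperties. \emph{PLDI}, 2024.
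\bibitem{DFD22} E. D'Osualdo, A. Farzan, D. Dreyer. Proving hypersafety compositionally. \emph{Proc. ACM Program. Lang.} 6 (OOPSLA2), 2022. Extended version: arXiv:2209.07448.
\bibitem{Gen43} G. Gentzen. Beweisbarkeit und Unbeweisbarkeit von Anfangsf\"allen der transfiniten Induktion in der reinen Zahlentheorie. \emph{Math. Ann.} 119, 1943.
\bibitem{Haj83} P. H\'ajek. Arithmetical interpretations of dynamic logic. \emph{J. Symb. Log.} 48, 1983.
\bibitem{Har79} D. Harel. \emph{First-Order Dynamic Logic}. LNCS 68, Springer, 1979.
\bibitem{Ken24} E. Ken. Games with backtracking options corresponding to the ordinal analysis of PA. arXiv:2406.17315, 2024.
\bibitem{Lei26} D. Leivant. A foundational characterization of Hoare Logic. arXiv:2605.13944, 2026.
\bibitem{Min73} G. Mints. Exact estimates of the provability of transfinite induction in the initial segments of arithmetic. \emph{J. Soviet Math.} 1, 1973.
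\bibitem{NBN23} R. Nagasamudram, A. Banerjee, D. A. Naumann. Alignment complete relational Hoare logics for some and all. arXiv:2307.10045.
\bibitem{NN21} R. Nagasamudram, D. A. Naumann. Alignment completeness for relational Hoare logics. \emph{LICS}, 2021.
\bibitem{SD16} M. Sousa, I. Dillig. Cartesian Hoare logic for verifying $k$-safety properties. \emph{PLDI}, 2016.
\bibitem{Tow08} H. Towsner. Priority arguments and epsilon substitutions. arXiv:0812.3434, 2008.
\end{thebibliography}

\appendix

\section{The Game and Validity}\label{app:game}

Given a library $L$, say that a call is \emph{true} if it lies in $L$, and that a denial $(\chi,\eta)$ is true if $\chi$ fails at $\eta$. Induction on $\chi$ gives:
\begin{equation}\label{eq:truth}
\chi\text{ holds at }\eta\quad\Longleftrightarrow\quad\text{some member of }C_\chi(\eta)\text{ consists of true atoms.}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
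Let $J=(\varphi\vdash\psi)$. Suppose the rank is an ordinal, $L$ satisfies $\Delta$, and $\varphi$ holds at $\eta$. By~\eqref{eq:truth}, some start for $\eta$ is true, and every constraint with a true premise has a true answer. A true position of least rank must therefore include a member of $C_\psi(\eta)$. So $\psi$ holds at $\eta$.

Conversely, suppose there are countably many constraints and some start $h\in C_\varphi(\eta)$ has rank $\infty$. At a position of rank $\infty$, every applicable constraint has an answer that leads to rank $\infty$. Enumerate the constraints, each infinitely often. Beginning at $h$, answer each in this way whenever it is applicable. The union $A$ of the resulting positions includes an answer to every constraint whose premise it includes. It includes no member of $C_\psi(\eta)$.

Let $L$ be the set of calls in $A$. By induction, a subformula $\chi$ of $\Delta$ or $J$ holds under $L$ at a valuation $\eta'$ if and only if $A$ includes a member of $C_\chi(\eta')$. For a negation $\neg\chi$, this uses (decide) and (refute): the denial $(\chi,\eta')$ is in $A$ exactly when $A$ includes no member of $C_\chi(\eta')$. The other cases follow from the definition of certificates. By (assume), $L$ satisfies $\Delta$, and $J$ fails at $\eta$.
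\end{proof}

\section{From Ranks to Derivations}\label{app:lower}

All derivations in this appendix are in the core. By \textsc{proj-intro} and \textsc{store-eq},
\begin{equation}\label{eq:leibniz}
\sigma_i=s\vdash P\Leftrightarrow P[i\leftarrow s].
\end{equation}
We use two principles throughout. First, we may \emph{name} a store, that is, assume $\sigma_i=s$ for a fresh $s$, because $\exists s.\,\sigma_i=s$ is valid. Second, if $\sigma_i$ is not free in the judgment to be derived, we may assume $\sigma_i=s$ for any rigid $s$. This assumption is \emph{discharged} by \textsc{proj}, \textsc{proj-irrel} and the valid assertion $\Pi_i.\,\sigma_i=s$. The three projection rules also give the usual laws of an existential quantifier. In particular, $\Pi_i$ commutes with $\exists$ and with conjunction by a rigid assertion.

\subsection{Representing Runs}

Define the rigid $\Sigma_1$ assertion $E_t(s,s')\triangleq(\dia{0:t}(\sigma_0=s'))[0\leftarrow s]$.

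\begin{lemma}[Graphs]\label{lem:graph}
Without \textsc{wp-while}, one can derive
\begin{align*}
\sigma_i=s&\vdash\dia{i:t}Q\Leftrightarrow\exists s'.\,(E_t(s,s')\land Q[i\leftarrow s']),\\
\sigma_i=s&\vdash\WP{[i:t]}{Q}\Leftrightarrow\forall s'.\,(E_t(s,s')\imp Q[i\leftarrow s']).
\end{align*}
\end{lemma}

\begin{proof}
By~\eqref{eq:leibniz} and discharge, $[i\leftarrow s']$ commutes with negation, so the two statements are dual. We prove the first. By~\eqref{eq:leibniz} and naming, $\neg Q\eqv\forall s'.(Q[i\leftarrow s']\imp\sigma_i\ne s')$. Then \textsc{wp-cons}, \textsc{wp-all} and \textsc{wp-impl-r} give
\[
\dia{i:t}Q\eqv\exists s'.\,\bigl(Q[i\leftarrow s']\land\dia{i:t}(\sigma_i=s')\bigr).
\]
Let $A_i=(\WP{[i:t]}{\sigma_i\ne s'})[i\leftarrow s]$. Under $\sigma_i=s$, the assertion $\dia{i:t}(\sigma_i=s')$ is equivalent to $\neg A_i$. Also $E_t(s,s')\eqv\neg A_0$. It remains to derive $A_i\vdash A_j$ for $i\ne j$.

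By \textsc{store-eq}, $\sigma_i=s\land A_i\vdash\WP{[i:t]}{\sigma_i\ne s'}$. Apply \textsc{idx} with the transposition of $i$ and $j$, which leaves the rigid $A_i$ unchanged. By \textsc{idx-conj}, \textsc{wp-idx} and \textsc{wp-cons}, we get $\sigma_j=s\land A_i\vdash\WP{[j:t]}{\sigma_j\ne s'}$. Hence $\sigma_j=s\land A_i\vdash A_j$, and we discharge $\sigma_j=s$.
\end{proof}

\begin{lemma}[Induction]\label{lem:ind}
Let $\chi(j)$ be rigid and $\Sigma_n$, with $j$ of sort $\mathbb N$, and let $\theta$ be $\chi$ or $\neg\chi$. Let $S=\forall j.(\theta(j)\imp\theta(j+1))$. Then $\LHC_n$ derives $\theta(0)\land S\vdash\forall N.\theta(N)$.
\end{lemma}

\begin{proof}
Let $w=\While{\px<N}{\px:=\px+1}$. Let $\theta'$ be $\exists j.(j=\px(0)\land\chi(j))$ if $\theta=\chi$, and the negation of this assertion otherwise. The invariant $P=S\land 0\le\px(0)\le N\land\theta'$ has level $n$. If $\px(0)\ge N$, it implies $\theta(N)$. If $\px(0)<N$, it implies $\WP{[0:\px:=\px+1]}{P}$, by $S$ and \textsc{wp-atom}. So \textsc{wp-while} gives $P\vdash\WP{[0:w]}{\theta(N)}$. Since $\theta(N)$ is rigid, Lemma~\ref{lem:graph} and $\vdash\proj[0:w]$ give $P\vdash\theta(N)$. Finally, $\theta(0)\land S$ implies $P$ if $\sigma_0$ is the zero store, and we discharge this assumption.
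\end{proof}

The following rigid $\Sigma_1$ assertions say that a call $d$, or a table $h$, belongs to the library:
\[
\mathrm{In}(d)\triangleq\bigvee_a\exists s,s'.\,(d=(a,s,s')\land E_a(s,s')),\qquad
\Impl(h)\triangleq\forall d\in h.\,\mathrm{In}(d).
\]
First-order logic gives $\Impl(\emptyset)$ and $\Impl(h\cup h')\Leftrightarrow\Impl(h)\land\Impl(h')$.

\begin{lemma}[Runs]\label{lem:runs}
For every $t$, $\LHC_1$ derives $E_t(s,s')\eqv\exists h.\,(\Run_t(h,s,s')\land\Impl(h))$.
\end{lemma}

\begin{proof}
Write $w=\While{g}{t}$. Lemma~\ref{lem:graph} and the rules \textsc{wp-atom}, \textsc{wp-seq}, \textsc{wp-if} and \textsc{wp-unfold} give
\begin{align*}
E_c(s,s')&\eqv R_c(s,s'),\\
E_{t;t'}(s,s')&\eqv\exists s''.\,E_t(s,s'')\land E_{t'}(s'',s'),\\
E_{\If{g}{t}{t'}}(s,s')&\eqv(g(s)\land E_t(s,s'))\lor(\neg g(s)\land E_{t'}(s,s')),\\
E_w(s,s')&\eqv(g(s)\land E_{t;w}(s,s'))\lor(\neg g(s)\land s=s').
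\end{align*}
We argue by induction on the term. For a library symbol, $\Run_a(h,s,s')$ means $(a,s,s')\in h$, and the claim follows from the definition of $\Impl$. For atomic commands, sequences and conditionals, the oracle supplies the corresponding equations for $\Run$ and its monotonicity. For a sequence we take the union of the two tables. The loop $w$ remains.

\emph{Left to right.} Let $\mathrm{Reach}(h,s,s'')$ be the base relation saying that, under $h$, finitely many iterations of $w$ lead from $s$ to $s''$. Take the $\Sigma_1$ invariant
\[
P=\exists h.\,\mathrm{Reach}(h,s,\sigma_0)\land\Impl(h).
\]
It follows from $\sigma_0=s$, with $h=\emptyset$. To derive $P\land g(\sigma_0)\vdash\WP{[0:t]}{P}$, use Lemma~\ref{lem:graph}. The induction hypothesis gives a table for the next iteration, which we add to $h$. Also $P\land\neg g(\sigma_0)$ implies $Q=\exists h.(\Run_w(h,s,\sigma_0)\land\Impl(h))$. So \textsc{wp-while} gives $\sigma_0=s\vdash\WP{[0:w]}{Q}$. Lemma~\ref{lem:graph} and discharge give $E_w(s,s')\vdash Q[0\leftarrow s']$, as required.

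\emph{Right to left.} Assume $\Run_w(h,s,s')$ and $\Impl(h)$. The oracle yields a finite sequence $s_0,\dots,s_N$, held in one logical variable, with $s_0=s'$, $s_N=s$ and $\neg g(s_0)$, and with $g(s_{j+1})\land\Run_t(h,s_{j+1},s_j)$ for $j<N$. The induction hypothesis gives $E_t(s_{j+1},s_j)$ for $j<N$. Apply Lemma~\ref{lem:ind} to the $\Sigma_1$ assertion $j>N\lor E_w(s_j,s')$. Its base case and step follow from the equivalence for $E_w$. At $j=N$ we obtain $E_w(s,s')$.
\end{proof}

\subsection{Representing Positions}

Fix $\Delta$ and $J$, all $\Sigma_m$. For a normal form $\chi$, let $\vec y_\chi$ list its free logical variables, and let $z_\chi$ be the tuple of all its free variables, including the $\sigma_i$. Define
\[
\Ok(p)\triangleq\forall d\in p.\ \Bigl(\mathrm{In}(d)\lor\bigvee_{\chi\in\cD_0}\exists\vec y_\chi.\,\Pi_{\idx(\chi)}.\bigl(d=(\chi,z_\chi)\land\neg\chi\bigr)\Bigr).
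\]
Here $\Pi_{\idx(\chi)}$ is an iterated projection, and the first component of $(\chi,z_\chi)$ is just a tag. The assertion $\Ok(p)$ is rigid and $\Sigma_m$. It holds of $\emptyset$, turns unions into conjunctions, and agrees with $\Impl$ on tables. For $\chi\in\cD_0$, the equality laws and~\eqref{eq:leibniz} give
\begin{equation}\label{eq:denial}
d=(\chi,z_\chi)\vdash\Ok(\{d\})\Leftrightarrow\neg\chi .
\end{equation}

\begin{lemma}[Certificates]\label{lem:cert}
For each subformula $\chi$ of $\Delta$ or $J$, $\LHC_m$ derives
\[
\chi\eqv\exists k.\,(k\in C_\chi(z_\chi)\land\Ok(k)).
\]
\end{lemma}

\begin{proof}
We use induction on $\chi$. Note that $k\in C_\chi(z_\chi)$ is a base assertion, so the oracle supplies its defining equation. Base assertions, $\land$, $\lor$, $\exists$ and $\Pi_i$ need only the quantifier laws and the properties of $\Ok$ just listed. Negation is~\eqref{eq:denial}.

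For $\dia{i:t}\xi$, name $\sigma_i=s$. By Lemmas~\ref{lem:graph} and~\ref{lem:runs} and the induction hypothesis, the assertion is equivalent to the existence of $s',h,k$ such that $\Run_t(h,s,s')$, $k$ is a certificate of $\xi$ with $s'$ at index $i$, and $\Ok(h\cup k)$. This is the claim.

For $\forall y\in X.\xi$, the direction from right to left holds because $\Ok$ passes to subsets. For the other, name the stores and enumerate $X$ as $v_0,\dots,v_{N-1}$. Apply Lemma~\ref{lem:ind} to the $\Sigma_m$ assertion ``some $k$ with $\Ok(k)$ is a union of certificates of $\xi$, one for each $v_l$ with $l<\min(j,N)$''. The base case takes $k=\emptyset$. For $j<N$, the step adds the certificate for $v_j$ given by the induction hypothesis for $\xi$.
\end{proof}

\subsection{Transfinite Induction}

In this subsection ordinal variables have sort $\eps$, and the oracle supplies ordinal arithmetic. Write $\theta^<(\gamma)$ for $\forall\delta<\gamma.\theta(\delta)$, and $\Prog(\theta)$ for $\forall\gamma.(\theta^<(\gamma)\imp\theta(\gamma))$.

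\begin{lemma}[After Gentzen~\cite{Gen43}]\label{lem:ti}
Let $m,n\ge1$, let $\theta$ be the negation of a rigid $\Sigma_m$ assertion, and let $\alpha<\tau_n$. Then $\LHC_{m+n-1}$ derives $\Prog(\theta)\vdash\theta(\alpha)$.
\end{lemma}

\begin{proof}
Up to equivalence, $\theta^<$ is a negated $\Sigma_m$ assertion. Hence
\[
\hat\theta(\beta)\triangleq\forall\gamma.\,\bigl(\theta^<(\gamma)\imp\theta^<(\gamma+\omega^\beta)\bigr)
\]
is, up to equivalence, a negated $\Sigma_{m+1}$ assertion.

We first derive $\Prog(\theta)\vdash\Prog(\hat\theta)$ in $\LHC_m$. Assume $\hat\theta(\beta')$ for all $\beta'<\beta$, assume $\theta^<(\gamma)$, and let $\delta<\gamma+\omega^\beta$. If $\beta=0$ then $\delta\le\gamma$, and $\Prog(\theta)$ gives $\theta(\delta)$. Otherwise $\delta<\gamma+\omega^{\beta'}\cdot N$ for some $\beta'<\beta$ and $N\in\mathbb N$. Lemma~\ref{lem:ind} gives $\theta^<(\gamma+\omega^{\beta'}\cdot j)$ for all $j$, with $\hat\theta(\beta')$ providing the step. So $\theta(\delta)$ holds in this case too.

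Now use induction on $n$, for all $m$ at once. Choose $\alpha'<\tau_{n-1}$ with $\alpha<\omega^{\alpha'}$. If $n=1$, then $\alpha'$ is finite, and $\alpha'+1$ applications of $\Prog(\hat\theta)$ give $\hat\theta(\alpha')$. If $n>1$, the induction hypothesis gives $\hat\theta(\alpha')$ at level $(m+1)+(n-1)-1=m+n-1$. In both cases, taking $\gamma=0$ gives $\theta^<(\omega^{\alpha'})$, and hence $\theta(\alpha)$.
\end{proof}

\subsection{The Derivation}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
From $\Delta$ we first derive the rigid assertion
\begin{equation}\label{eq:respect}
\forall(h\rhd K)\in\cC(\Delta,\cD_0).\ \Ok(h)\imp\exists k\in K.\,\Ok(k).
\end{equation}
The constraints fall into finitely many families, each parametrized by a valuation and possibly a certificate. For an (assume) family, rewrite both sides of the assumption by Lemma~\ref{lem:cert}. For (decide) and (refute), rewrite $\chi\lor\neg\chi$ and $\neg(\chi\land\neg\chi)$ by Lemma~\ref{lem:cert} and~\eqref{eq:denial}. This gives each instance at the current valuation. To get it at all valuations, assume $\sigma_i=s_i$ for fresh $s_i$, replace $\sigma_i$ by $s_i$ in the base assertions, discharge, and generalize.

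Let $J=(\varphi\vdash\psi)$ and $\alpha=\rank(\Delta,J)$. Name the stores, so that a rigid tuple $\eta$ denotes the current valuation of the variables of $J$. Let $W_\beta(\eta)$ be the winning sets for the target $C_\psi(\eta)$. The relation $p\in W_\beta(\eta)$ does not depend on the library, so it is a base assertion. Put
\[
H=\neg\exists k\in C_\psi(\eta).\,\Ok(k),\qquad
\rho(\beta)=\exists p.\,(p\in W_\beta(\eta)\land\Ok(p)).
\]
The assertion $\rho$ is rigid and $\Sigma_m$. We claim that
\begin{equation}\label{eq:descend}
H\land\rho(\beta)\vdash\exists\beta'<\beta.\,\rho(\beta').
\end{equation}
Take $p$ as in $\rho(\beta)$. By $H$, it includes no member of the target. By the definition of $W_\beta$, there is a constraint $h\rhd K$ with $h\subseteq p$ all of whose answers lead to ranks below $\beta$. Since $\Ok(h)$ holds, \eqref{eq:respect} gives $k\in K$ with $\Ok(k)$. Then $p\cup k$ witnesses $\rho(\beta')$ for some $\beta'<\beta$.

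By~\eqref{eq:descend}, $H\vdash\Prog(\neg\rho)$. Lemma~\ref{lem:ti} gives $H\vdash\neg\rho(\alpha)$ at level $m+n-1$. On the other hand, every member of $C_\varphi(\eta)$ lies in $W_\alpha(\eta)$, so $\varphi$ implies $\rho(\alpha)$ by Lemma~\ref{lem:cert}. Thus $\varphi$ implies $\neg H$, which is equivalent to $\psi$ by the same lemma.
\end{proof}

\section{From Derivations to Ranks}\label{app:upper}

The \emph{product} of finitely many constraints $h_j\rhd K_j$ is $\bigcup_jh_j\rhd\bigotimes_jK_j$. The \emph{parallel rank} in $\cC$ is the rank in the set of all finite products of constraints of $\cC$. It is at most the ordinary rank.

\subsection{Removing a Layer of Denials}

\begin{lemma}[Composition]\label{lem:compose}
If $\rk_{T\cup U}(p)\le\alpha$, and $\rk_T(p\cup k)\le\beta$ for all $k\in U$, then $\rk_T(p)\le\beta+\alpha$.
\end{lemma}

\begin{proof}
We use induction on $\alpha$. If $p$ includes a member of $T\cup U$, then $\rk_T(p)\le\beta$. Otherwise some applicable constraint leads only to positions $p'\supseteq p$ with $\rk_{T\cup U}(p')<\alpha$. Each $p'$ inherits the hypothesis on $U$, so $\rk_T(p')<\beta+\alpha$. Hence $\rk_T(p)\le\beta+\alpha$.
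\end{proof}

\begin{lemma}[Backtracking]\label{lem:reduce}
Divide the atoms into old and new. Let $\cC$, $T$ and $p$ involve only old atoms, and for each new atom $d$ let $U_d$ be a family of finite sets of old atoms. Let $\cC^+$ extend $\cC$ by the decisions $\emptyset\rhd U_d\cup\{\{d\}\}$ and the refutations $k\cup\{d\}\rhd\emptyset$ for $k\in U_d$. If $p$ has parallel rank at most $\alpha$ in $\cC^+$ for the target $T$, then $\rk_T(p)<\omega^{\alpha+1}$ in $\cC$.
\end{lemma}

\begin{proof}
In this proof $\rk$ refers to $\cC$, and parallel ranks refer to $\cC^+$ and $T$. For a finite set $D$ of new atoms, put $T_D=T\cup\bigcup_{d\in D}U_d$. We show by induction on $\alpha$ that, for all old $p$ and all $D$,
\[
\text{if $p\cup D$ has parallel rank at most $\alpha$, then }\rk_{T_D}(p)<\omega^{\alpha+1}.
\]
If $p\cup D$ includes a member of $T$, then so does $p$, and we are done. Otherwise, take an applicable product all of whose answers lead to parallel rank below $\alpha$. If one of its factors is a new refutation, then $p$ includes a member of $T_D$, and again we are done. So assume that the factors are $q$ constraints of $\cC$, whose premises lie in $p$, and the decisions for $d_1,\dots,d_l$.

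Consider pairs of a finite old set $p'\supseteq p$ and a finite new set $D'\supseteq D$. Call such a pair \emph{$j$-complete} if $p'\cup D'$ includes an answer to each of the $q$ old factors and to the first $j$ decisions. We claim that every $j$-complete pair satisfies
\[
\rk_{T_{D'}}(p')\le\omega^\alpha\cdot2^{l-j}.
\]
We use downward induction on $j$. If $j=l$, then $p'\cup D'$ has some parallel rank $\beta<\alpha$. The outer induction hypothesis gives a rank below $\omega^{\beta+1}\le\omega^\alpha$. If $j<l$, let $d=d_{j+1}$. The pair $(p',D'\cup\{d\})$ is $(j+1)$-complete, and so is $(p'\cup k,D')$ for each $k\in U_d$. Since $T_{D'\cup\{d\}}=T_{D'}\cup U_d$, Lemma~\ref{lem:compose} bounds $\rk_{T_{D'}}(p')$ by $\omega^\alpha\cdot2^{l-j-1}+\omega^\alpha\cdot2^{l-j-1}$. This proves the claim.

From $p$, the prover now plays the $q$ old factors in turn. If the opponent answers them all, the resulting position forms a $0$-complete pair with $D$. Hence $\rk_{T_D}(p)\le\omega^\alpha\cdot2^l+q<\omega^{\alpha+1}$.
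\end{proof}

\subsection{A Derivation Bounds the Parallel Rank}

Fix an $\LHC_n$ derivation of $J=(\varphi\vdash\psi)$ from $\Delta$. Let $F$ be the set of subformulas of $\Delta$ and $J$. Let $G$ be the set of subformulas of the $\Sigma_n$ assertions from which the invariants of the derivation are formed. For $1\le l\le n$, put
\[
\cD_l=F\cup\{\chi\in G\mid\chi\text{ is }\Sigma_l\}.
\]
Then $\cD_0\subseteq\cD_1\subseteq\dots\subseteq\cD_n=F\cup G$. For $l<n$, the certificates of a member of $\cD_{l+1}$ contain denials only of members of $\cD_l$.

\begin{lemma}[Finite bound]\label{lem:finite}
One natural number bounds the parallel ranks, in $\cC(\Delta,\cD_n)$, of all starts.
\end{lemma}

\begin{proof}
Suppose not. We build an interpretation in which the derivation is sound, $\Delta$ holds and $J$ fails.

\emph{The model.} Let $\mathfrak B$ be the standard many-sorted structure for a countable language with the following contents. It has the sorts and symbols of the derivation, and sorts for natural numbers, positions, products of constraints, and the finite sets and sequences used below. It has symbols for the operations on these sorts, for the relations $\Run_t$ and $C_\chi$ concerned, and for the relation $V(j,\eta,p)$ saying that $p$ has parallel rank at most $j\in\mathbb N$ for the target $C_\psi(\eta)$.

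By compactness and L\"owenheim--Skolem, the theory of $\mathfrak B$ has a countable model $M$ with a nonstandard natural number $\nu$. By \emph{transfer} we mean the use in $M$ of a sentence true in $\mathfrak B$. From now on, positions, valuations, finiteness and inclusion are those of $M$. By our supposition and transfer, there are $\eta_*$ and $p_0\in C_\varphi(\eta_*)$ with $\neg V(\nu,\eta_*,p_0)$.

Enumerate the products of constraints in $M$ as $h_j\rhd K_j$, for standard $j\in\mathbb N$, each infinitely often. We choose $p_0\subseteq p_1\subseteq\cdots$ with $\neg V(\nu-j,\eta_*,p_j)$. If $h_j\not\subseteq p_j$, let $p_{j+1}=p_j$. Otherwise, the definition of rank and transfer give $k\in K_j$ with $\neg V(\nu-j-1,\eta_*,p_j\cup k)$, and we let $p_{j+1}=p_j\cup k$. Let $\cI$ be the collection of positions included in some $p_j$. Then:
\begin{enumerate}
\item[(i)] $\cI$ contains $\emptyset$ and is closed under subsets and binary unions;
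\item[(ii)] every product whose premise is in $\cI$ has an answer in $\cI$;
\item[(iii)] $\cI$ meets $C_\varphi(\eta_*)$ and does not meet $C_\psi(\eta_*)$.
\end{enumerate}
Interpret base assertions and quantifiers in $M$. Let a term $t$ take $s$ to $s'$ if $\Run_t(h,s,s')$ for some table $h\in\cI$, and interpret WPs by these relations.

\emph{Coding.} Let $\chi\in\cD_n$, and let $Y$ be a finite set of valuations in the sense of $M$. We claim that there is a single $p\in\cI$ such that, for all $\eta\in Y$,
\begin{equation}\label{eq:coding}
\cI\text{ meets }C_\chi(\eta)\quad\Longleftrightarrow\quad p\text{ includes a member of }C_\chi(\eta).
\end{equation}
By (ii), let $p\in\cI$ answer the product of the (decide) constraints for $(\chi,\eta)$, $\eta\in Y$. The direction from right to left follows from (i). If the right side fails, then $p$ contains the denial $(\chi,\eta)$. A certificate in $\cI$ would then put the premise of a (refute) constraint in $\cI$, contradicting (ii).

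\emph{Truth.} For $\chi\in\cD_n$, we claim that
\begin{equation}\label{eq:truthM}
\chi\text{ holds at }\eta\quad\Longleftrightarrow\quad\cI\text{ meets }C_\chi(\eta).
\end{equation}
We use induction on $\chi$; the set $\cD_n$ is closed under subformulas. Base assertions, $\land$, $\lor$, $\exists$, $\Pi_i$ and diamonds follow from (i) and the defining equations of certificates, which hold in $M$ by transfer. For $\neg\xi$, property (ii) for (decide) and (refute) shows that $\{(\xi,\eta)\}\in\cI$ exactly when $\cI$ does not meet $C_\xi(\eta)$.

For $\forall y\in X.\xi$, the direction from right to left follows from (i). Conversely, suppose every instance of $\xi$ holds. By the induction hypothesis and~\eqref{eq:coding}, one $p\in\cI$ includes a certificate of every instance. By transfer, $p$ includes a certificate of $\forall y\in X.\xi$. This proves~\eqref{eq:truthM}.

By~\eqref{eq:truthM} and (ii) for (assume), every member of $\Delta$ holds at all valuations. By (iii), $J$ fails at $\eta_*$. It remains to show that each rule in the derivation preserves truth at all valuations.

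\emph{Rules other than \textsc{wp-while}.} The assertion laws hold because their connectives have the usual first-order meaning. For a term without library symbols, $\Run_t$ does not depend on the table. The oracle's judgments about such terms therefore hold by transfer, as do the valid base assertions and \textsc{wp-atom}. A refinement that is valid for every library is valid for every table, so it also transfers.

By transfer, monotonicity of $\Run_t$ and (i), a sequence denotes the composite relation, a conditional denotes the guarded union, and a loop denotes the same relation as its unfolding. This validates the sequence, conditional and unfolding rules, in every arity.

The rules \textsc{wp-frame}, \textsc{wp-impl-r}, \textsc{wp-elim} and \textsc{wp-subst} have side conditions on program variables. They rely on terms preserving the variables they do not modify, and ignoring those they do not read. These facts, and the substitution property behind \textsc{wp-subst}, transfer for terms without library symbols. They are vacuous for other terms. Induction on assertions then shows that an assertion depends only on the variables it reads, and the four rules follow.

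The remaining WP rules are \textsc{wp-triv}, \textsc{wp-cons}, \textsc{wp-all}, \textsc{wp-idx}, \textsc{wp-refine}, \textsc{wp-nest}, \textsc{wp-conj}, \textsc{wp-proj}, \textsc{proj-elim} and the four reindexing rules. They hold whenever terms denote binary relations on a nonempty set of stores and hyper-terms act componentwise. Their soundness proofs~\cite[App.~C]{DFD22} need nothing else.

\emph{The rule \textsc{wp-while}.} Suppose its premise holds at all valuations and the invariant $P$ holds at $\eta$. Suppose each loop $i\in I$ takes $\eta(\sigma_i)$ to a store $s'_i$. By (i), one table $h\in\cI$ serves for all these runs. By transfer, $M$ contains sequences $s^i_0,\dots,s^i_{N_i}$ from $\eta(\sigma_i)$ to $s_i'$ such that $g_i(s^i_j)$ and $\Run_{t_i}(h,s^i_j,s^i_{j+1})$ hold for $j<N_i$, and $g_i(s^i_{N_i})$ fails. Let $N=\min_iN_i$, which may be nonstandard. For $j\le N$, let $\eta_j$ be $\eta$ with $s^i_j$ at each index $i\in I$. Consider
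\[
Z=\{j\le N\mid P\text{ holds at }\eta_j\}.
\]
This set is definable in $M$ with parameters. Indeed, $P$ is a Boolean combination of assertions whose truth does not depend on $j$ and of members of $G$. By~\eqref{eq:truthM} and~\eqref{eq:coding}, the truth of each of the latter along the $\eta_j$ is defined from one position.

We have $0\in Z$. If $j\in Z$ and $j<N$, all guards hold at $\eta_j$. So the second disjunct of the premise holds there, and $j+1\in Z$. Induction for definable sets transfers to $M$, so $N\in Z$. Some guard fails at $\eta_N$, so the first disjunct of the premise holds there. Hence all guards fail, $N_i=N$ for every $i$, and $Q$ holds at the final stores.

The derivation is thus sound for this interpretation, although $\Delta$ holds and $J$ fails. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $\alpha_0<\omega=\tau_0$ be the bound of Lemma~\ref{lem:finite}, and put $\alpha_{j+1}=\omega^{\alpha_j+1}$. Each $\tau_j$ is a limit ordinal, so $\alpha_j<\tau_j$ for all $j$.

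For $l<n$, Lemma~\ref{lem:reduce} applies to $\cC=\cC(\Delta,\cD_l)$ and $\cC^+=\cC(\Delta,\cD_{l+1})$. The new atoms are the denials $d=(\chi,\eta)$ with $\chi\in\cD_{l+1}\setminus\cD_l$, and $U_d=C_\chi(\eta)$. Starts and targets contain only old atoms. Apply the lemma for $l=n-1,\dots,0$, recalling that parallel rank is at most rank. After $j\ge1$ applications, every start has rank below $\alpha_j$ in $\cC(\Delta,\cD_{n-j})$. Hence $\rank(\Delta,J)\le\alpha_n<\tau_n$.
\end{proof}

\section{Case Studies}\label{app:cases}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
(1) If $t$ has no library symbols, $\Run_t$ does not depend on the table. By Lemma~\ref{lem:runs}, $E_t$ is then equivalent in $\LHC_1$ to a base assertion. By Lemma~\ref{lem:graph} and induction, so is every assertion without library symbols. The oracle now gives $J$.

(2) Let $J=(\varphi\vdash\psi)$. A start $h\in C_\varphi(\eta)$ is a table. Regard it as a library; by~\eqref{eq:truth}, $\varphi$ holds under it at $\eta$. If $h$ violates a hyper-triple in $\Delta$, it includes the premise of a constraint with no answers. Otherwise $\psi$ holds at $\eta$, so $h$ includes a member of the target. The rank is therefore $0$, and Theorem~\ref{thm:main} applies.

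(3) There are countably many tables and stores, hence countably many constraints. By Proposition~\ref{prop:valid}, every start has an ordinal rank. The target is empty. Ranks are therefore invariant under the group of permutations of $\mathbb Z$ that fix the finitely many integers singled out by the generic hyper-triples.

We show by induction that every ordinal rank of a table $p$ is finite. If the rank is positive, it is witnessed by a termination assumption for some $a$ and store $s$. Larger positions have no larger rank, so only answers of the form $\{(a,s,s')\}$ matter. Consider the subgroup that also fixes the integers occurring in $p$ and $s$. Since $\PVar$ is finite, this subgroup has finitely many orbits on the stores $s'$. So these answers lead to finitely many distinct ranks, each finite by the induction hypothesis. Hence $p$ has finite rank. It follows that $\rank(\Delta,J)\le\omega<\tau_1$.
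\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strict}]
Write $|v|$ for the ordinal position of $v$ in $\prec$. The target is empty, and the starts are the tables containing a call of $a$ whose output has $\pr\ne0$.

\emph{Upper bound.} Suppose $p$ contains such a call, with output $\px=v$. We show $\rk_\emptyset(p)\le|v|+1$ by induction on $|v|$. The prover plays \textsc{Total} at a store with $\px=v$. The resulting table contains a call from that store. If the table violates one of the three hyper-triples, it has rank $0$. Otherwise that call ends with $\pr\ne0$ by \textsc{Link}. Then $v\ne0$ by \textsc{Root}, so the call ends with $\px=v'\prec v$ by \textsc{Down}. The table thus has rank at most $|v'|+1\le|v|$. This proves the bound, so the rank of the entailment is at most $\alpha$.

\emph{Lower bound.} Let $S$ be a finite nonempty set of nonzero integers, and let $\min S$ refer to $\prec$. Call $(p,S)$ \emph{safe} if each call in $p$, with input $\px=u$ say, behaves as follows:
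\begin{itemize}
\item if $u\in S$, it ends with $\pr=1$ and with $\px=v$ for some $v\in S$ with $v\prec u$;
\item if $u\notin S$, it ends with $\px=\pr=0$.
\end{itemize}
Such a table satisfies \textsc{Down}, \textsc{Root} and \textsc{Link}, so only \textsc{Total} can be played at it.

We show by induction on $\beta$ that if $(p,S)$ is safe and $|\min S|\ge\omega\cdot(\beta+1)$, then $p\notin W_\beta$. Suppose the prover demands a call from a store with $\px=u$. If $u\notin S$, the opponent answers with $\px=\pr=0$. If $u\in S$ and $u\ne\min S$, it answers with $\px=\min S$ and $\pr=1$. If $u=\min S$, it picks $v\ne0$ with $\omega\cdot\beta\le|v|<\omega\cdot(\beta+1)$ that is not the input value of $\px$ in any call of $p$. It adds $v$ to $S$ and answers with $\px=v$ and $\pr=1$. In each case the new pair is safe and has $|\min S|\ge\omega\cdot\beta$. By the induction hypothesis, the new table lies in no $W_{\beta'}$ with $\beta'<\beta$. So $p\notin W_\beta$.

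Now let $\beta<\alpha$. Since $\alpha=\omega\cdot\alpha$ is a limit ordinal, there are $v\prec u$ with $|v|=\omega\cdot(\beta+1)$. A single call from $\px=u$ to $\px=v$, $\pr=1$ is a start, and it is safe for $S=\{u,v\}$. So the rank exceeds every $\beta<\alpha$, and it equals $\alpha$.

Finally, $\eps$ and each $\tau_n$ with $n\ge1$ satisfy $\omega\cdot\alpha=\alpha$. The remaining claims follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:valid}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:descent}]
The core rules are sound for every library, and \textsc{descent} is sound because ordinals are well-founded. Conversely, let $\Delta\models J$, with all judgments put in normal form. By Proposition~\ref{prop:valid}, $\alpha=\rank(\Delta,J)$ is an ordinal. Repeat the proof of Proposition~\ref{prop:lower} with ordinal variables of sort $\alpha+1$. In place of Lemma~\ref{lem:ti}, apply \textsc{descent} to $H\land\rho(\beta)$, whose premise follows from~\eqref{eq:descend}. This gives $H\vdash\neg\rho(\alpha)$, and the proof ends as before.
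\end{proof}

\end{document}
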